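# A Fourth-Power Law for Hessian Estimation in Inexact-ADMM Based Federated Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge devices can run meta-learning cheaply by replacing Hessian-vector products with finite differences of gradients. The ADMM-FedMeta algorithm of Yue, Ren, Lin and their coauthors does this with a radius $\delta_t$ in round $t$, and its limit points are known to be stationary when $\sum_t\delta_t<\infty$. We determine exactly how far this condition can be relaxed. For non-increasing radii and every model dimension $n\ge3$, stationarity is guaranteed **if and only if $\sum_t\delta_t^4<\infty$**. For bounded runs in dimensions one and two, the exact condition is $\delta_t\to0$. Sufficiency holds because the estimator, although biased by $\Theta(\delta)$, is within $O(\delta^2)$ of a gradient field. For necessity, we take an arbitrary schedule with $\sum_t\delta_t^4=\infty$ and construct three nodes with fixed losses on $\mathbb R^3$ on which the algorithm has a non-stationary limit point. We also show that $O(1/\epsilon^2)$ communication rounds are guaranteed exactly when $\delta_t=O(t^{-1/2})$. Finally, we give a variant that uses three gradients per round instead of four and needs no summability condition.

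## 1 Introduction

Edge nodes have little data and little computing power. Federated meta-learning addresses the first limitation by training a shared initialization that each node can adapt with one gradient step [2]. The second limitation then becomes pressing, because the meta-gradient contains a Hessian.

Yue et al. [1] proposed ADMM-FedMeta for this setting, with a regularizer that retains knowledge from earlier tasks. Each node estimates its Hessian-vector product by a central difference of radius $\delta_t$. The resulting error destroys the monotonicity of the augmented Lagrangian, and handling it is the central technical step of their analysis. They do so by assuming $\sum_t\delta_t<\infty$.

This assumption is restrictive. Small radii amplify numerical error, and even the schedule $\delta_t=1/(10t+100)$ used in the experiments of [1] is not summable. The bias is of order $\delta_t$, so the usual analysis of inexact gradient methods leads to the condition $\sum_t\delta_t^2<\infty$. However, the errors here are not arbitrary: one fixed set of losses must generate all of them. We show that this changes the answer.

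Our contributions are the following.

- We prove that $\sum_t\delta_t^4<\infty$ suffices, with no smoothness beyond that assumed in [1]. We also characterize the schedules that retain $O(1/\epsilon^2)$ communication complexity.
- We prove a matching impossibility result for **every** schedule that violates this condition. It holds with three nodes, a quadratic regularizer, bounded iterates and arbitrarily large penalties. Its dimension, three, is the smallest possible.
- We remove the obstruction by reusing the two finite-difference gradients in the adaptation step. This also saves one gradient evaluation per round.

For $\delta_t\asymp t^{-p}$, the guarantees compare as follows.

| Setting | Stationary limit points | $O(1/\epsilon^2)$ rounds |
|---|---|---|
| Analysis in [1] | if $p>1$ | if $p>1$ |
| ADMM-FedMeta, $n\ge3$ | iff $p>1/4$ | iff $p\ge1/2$ |
| ADMM-FedMeta, $n\le2$, bounded runs | iff $p>0$ | iff $p\ge1/2$ |
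| Three-gradient variant, all $n$ | iff $p>0$ | iff $p\ge1/2$ |

## 2 Related Work

**Hessian-free meta-learning.** Fallah et al. [3] analyzed the central-difference estimator for MAML and bounded its bias by $O(\delta)$. Chayti and Jaggi [4] obtain $O(\delta^2)$ bias for a symmetric estimator in proximal meta-learning, assuming bounded fourth derivatives. Under the assumptions of [1], the bias really can be of order $\delta$ (Proposition 1). Viewing a finite-difference hypergradient as the gradient of a surrogate is a known idea when the inner problem is solved to optimality [5, 6]. Our surrogates adapt it to one explicit gradient step.

**Gradient methods with errors.** Classical results impose summability on the errors [7]. For a bias that merely vanishes, stationarity is obtained from Sard-type hypotheses, high smoothness or semialgebraicity [8, 9, 10]. Our proof for $n\le2$ follows that line of argument. After eliminating the local variables, ADMM-FedMeta is an inexact reflected gradient method of the kind studied in [11, 12].

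**Counterexamples.** Whitney [13] constructed a function that is non-constant on a connected set of critical points. The failure of Sard's theorem is known to allow chain recurrence in gradient flows [14], and pathological subgradient sequences are constructed in [15, 16]. We borrow Whitney's nested-cube landscape. The new difficulty is that we cannot choose errors or subgradients along the way. The algorithm must generate its own errors from losses with Lipschitz Hessians, at exactly the critical rate.

## 3 Regularized Federated Meta-Learning with Hessian Estimation

### 3.1 Problem Formulation

Node $i$ has a support loss $S_i$, a query loss $Q_i$ and a weight $w_i>0$, with $\sum_iw_i=1$. The objective on $\mathbb R^n$ is
$$F=f+R,\qquad f(\theta)=\sum_iw_iQ_i\big(\theta-\alpha\nabla S_i(\theta)\big),$$
where $\alpha>0$ and $R(\theta)=\lambda D_h(\theta,\theta_p)$ is a Bregman regularizer toward a prior model $\theta_p$.

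### 3.2 The Inexact-ADMM Algorithm

Write
$$X_i(\theta,r,\delta)=\frac{\nabla S_i(\theta+\delta r)-\nabla S_i(\theta-\delta r)}{2\delta},$$
and call the points $\theta\pm\delta r$ *probes*. In round $t$ of ADMM-FedMeta [1], node $i$ computes
$$r_i^t=\nabla Q_i\big(\theta^t-\alpha\nabla S_i(\theta^t)\big),\qquad G_i^t=r_i^t-\alpha X_i(\theta^t,r_i^t,\delta_t).\tag{1}$$
With penalties $\rho_i>0$ and $\rho=\sum_i\rho_i$, the local and global updates are
$$\theta_i^t=\theta^t-\frac{y_i^{t-1}+w_iG_i^t}{\rho_i},\qquad y_i^t=y_i^{t-1}+\rho_i(\theta_i^t-\theta^t),$$
$$\theta^{t+1}=\frac{\sum_i(y_i^t+\rho_i\theta_i^t)-\nabla R(\theta^t)}{\rho}.$$
The local updates give $y_i^t=-w_iG_i^t$. Setting $G^t=\sum_iw_iG_i^t$ and $G^{-1}=-\sum_iy_i^{-1}$, we obtain
$$\rho(\theta^{t+1}-\theta^t)=-2G^t+G^{t-1}-\nabla R(\theta^t).\tag{2}$$

### 3.3 A Three-Gradient Variant

Our variant starts from $r_i^{-1}=0$ and replaces (1) by
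$$a_\pm=\nabla S_i(\theta^t\pm\delta_tr_i^{t-1}),\quad r_i^t=\nabla Q_i\Big(\theta^t-\alpha\frac{a_++a_-}{2}\Big),\quad G_i^t=r_i^t-\alpha\frac{a_+-a_-}{2\delta_t}.\tag{3}$$
The other updates are unchanged, so (2) still holds.

## 4 Performance Analysis

### 4.1 Convergence Analysis

**Assumption 1.** $F$ is bounded below, and $\nabla R$ is $M$-Lipschitz.

**Assumption 2.** Every $S_i$ and $Q_i$ is $C^2$, with gradient norm at most $\beta$, Hessian norm at most $\mu$, and a $\zeta$-Lipschitz Hessian, where $\beta,\mu,\zeta>0$.

**Assumption 3.** The radii $\delta_t$ are positive and non-increasing, and $\rho>(3\nu+M)/2$, where $\nu=\mu(1+\alpha\mu)^2+\alpha\beta\zeta$.

Assumptions 1 and 2 are the regularity conditions of [1], written with common constants. For $\alpha\le1$, the penalty conditions of [1] imply $\rho>4\nu+M/2$, and hence ours.

Call $(f_\delta)_{0\le\delta\le\bar\delta}$ a *surrogate family* if $f_0=f$ and, for some constant $C$,

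- $\nabla f_\delta$ is $(\nu+C\delta)$-Lipschitz in $\theta$;
- $f_\delta(\theta)$ and $\nabla f_\delta(\theta)$ are $C$-Lipschitz in $\delta$, uniformly in $\theta$.

**Lemma 1.** *Under Assumption 2, for non-increasing radii, the estimator (1) satisfies $\|G^t-\nabla f(\theta^t)\|\le\frac12\alpha\zeta\beta^2\delta_t$. Moreover, there is a surrogate family with*
$$\|G^t-\nabla f_{\delta_t}(\theta^t)\|\le\tfrac12\alpha\mu(1+\alpha\mu)\zeta\beta^2\delta_t^2.$$

*Proof.* See Appendix A. ∎

Thus the leading part of the bias only deforms the objective. For a monotone schedule, the total deformation is finite.

**Theorem 1 (Convergence).** *Under Assumptions 1–3, ADMM-FedMeta has the following properties.*

*(i) If $\sum_t\delta_t^4<\infty$, then $\nabla F(\theta^t)\to0$, and for all $T\ge1$,*
$$\min_{T\le t\le2T}\|\nabla F(\theta^t)\|\le C\,(T^{-1/2}+\delta_T).\tag{4}$$
*The constant depends only on $\alpha,\beta,\mu,\zeta,M,\rho$, the schedule, and upper bounds on $F(\theta^0)-\inf F$ and $\|G^{-1}\|$.*

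*(ii) If $n\le2$, $\delta_t\to0$ and the iterates are bounded, then $\nabla F(\theta^t)\to0$.*

*Proof.* Part (i) follows from descent on the surrogates, and part (ii) from a sharp form of Sard's theorem. Details are in Appendix B. ∎

### 4.2 Limits on the Estimation Schedule

Our main result shows that neither the exponent nor the dimension in Theorem 1 can be improved.

**Theorem 2 (Necessity of the fourth-power condition).** *Fix $\alpha>0$, $\lambda\ge0$, $n\ge3$ and $R(\theta)=\lambda\|\theta\|^2$. There is a constant $B$, depending only on $\lambda$, with the following property.*

*Let $\rho_1,\rho_2,\rho_3$ be any penalties with $\rho>2\lambda$, and let $\delta_t\downarrow0$ be any schedule with $\sum_t\delta_t^4=\infty$. Then there are three equally weighted nodes satisfying Assumptions 1 and 2 with $\beta=\mu=\zeta=B$, and an initialization, for which the iterates of ADMM-FedMeta are bounded and have a non-stationary limit point.*

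*Proof.* The full construction is in Appendix D. ∎

The mechanism is as follows. The estimator can exert a non-conservative force of order $\delta^2$, which supplies energy of order $\delta^4$ per round. Inside a cube of side about $\delta$, this force drives the iterates through about $\delta^{-1/3}$ turns of a coil and raises the objective by about $\delta^{8/3}$. Since $8/3<3$, a bounded region of $\mathbb R^3$ holds enough cubes for a climb of constant height. After each climb the iterates descend a fixed steep slope, and $\sum_t\delta_t^4=\infty$ pays for infinitely many climbs.

Because $B$ does not depend on the penalties, they can be chosen to meet the penalty conditions of [1]. Its bounded-variance assumption also holds if $S_i$ and $Q_i$ are regarded as the losses of two data points.

A much simpler example shows that the term $\delta_T$ in (4) is necessary.

**Proposition 1.** *Fix $\alpha,\beta,\mu,\zeta>0$, $n\ge1$ and $R=\lambda\|\theta\|^2$. There is $c>0$ such that, for each $a\in(0,1]$, some instance with $F(\theta^0)-\inf F\le1$ and $G^{-1}=0$ has $\|\nabla F(\theta^t)\|\ge ca$ as long as $\delta_t\ge a$. This holds for both (1) and (3).*

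*Proof.* Use two equally weighted nodes whose losses depend on one coordinate $z$. Let $Q_1=-Q_2=q$, $S_1(z)=a^3s(z/a)$ and $S_2=0$. Here $q$ and $s$ are fixed, sufficiently small, smooth, compactly supported functions with
$$q'(0)=b>0,\qquad \operatorname{supp}s\subset(-b,b),\qquad s'(0)=0\ne s''(0).$$
Start at $\theta^0=0$. While $\delta_t\ge a$, every evaluated support gradient is zero, so the iterate stays at $0$. However, $\|\nabla F(0)\|=\alpha b\,a|s''(0)|/2$. ∎

**Corollary 1.** *Consider instances satisfying Assumptions 1–3 with $R=\lambda\|\theta-\theta_p\|^2$ and $\lambda>0$.*

*(i) A schedule guarantees that all limit points of ADMM-FedMeta are stationary if and only if $\delta_t\to0$ when $n\le2$, and if and only if $\sum_t\delta_t^4<\infty$ when $n\ge3$.*

*(ii) It guarantees $\|\nabla F(\theta^t)\|\le\epsilon$ within $O(1/\epsilon^2)$ rounds, uniformly over instances with given constants, if and only if $\delta_t=O(t^{-1/2})$.*

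*Proof.* We have $\|G^t\|\le(1+\alpha\mu)\beta$ for $t\ge0$, and $|1-2\lambda/\rho|<1$. Hence (2) gives bounded iterates. Sufficiency follows from Theorem 1. Necessity follows from Theorem 2 and Proposition 1 after translating $\theta_p$ to $0$. ∎

### 4.3 Performance of the Three-Gradient Variant

**Theorem 3.** *Suppose Assumptions 1–3 hold, $\rho>(9\nu+M)/2$ and $\delta_t\to0$. Then the variant (3) satisfies $\nabla F(\theta^t)\to0$ and (4) in every dimension.*

*Proof.* At the fixed point of the recursion for $r_i^t$, the estimator is exactly a gradient. The distance to this fixed point is controlled by the movement of the iterates. Details are in Appendix C. ∎

The failure in Theorem 2 therefore comes from a mismatch: (1) adapts with the gradient at the center but differentiates at the probes. A higher-order difference formula does not repair this mismatch (see the remark ending Appendix D), whereas (3) does.

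## 5 Conclusion

We have found the exact conditions on the estimation radius under which ADMM-FedMeta has stationary limit points and attains $O(1/\epsilon^2)$ communication complexity. We have also given a cheaper variant that converges for every vanishing monotone schedule.

These are worst-case results about specific algorithms in exact arithmetic, and the counterexample uses a chosen initialization. It remains open whether the failure can occur on an open set of initializations, and how minibatch noise changes the threshold.

# Appendix

## A Proof of Lemma 1

We treat one node and then average. Since
$$X(\theta,r,\delta)=\tfrac12\int_{-1}^1\nabla^2S(\theta+u\delta r)\,r\,du,$$
the map $X$ extends to $\delta=0$. From this formula and the definition, on $\|r\|\le\beta$ it is Lipschitz in $\theta,r,\delta$ with respective constants
$$\zeta\beta,\qquad\mu,\qquad\zeta\beta^2/2.\tag{5}$$

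Let $r(\theta)=\nabla Q(\theta-\alpha\nabla S(\theta))$. Its Jacobian $J$ is Lipschitz and has norm at most $\mu(1+\alpha\mu)$. By (5), the field $G_\delta=r-\alpha X(\theta,r,\delta)$ is $\nu$-Lipschitz in $\theta$ and $\frac12\alpha\zeta\beta^2$-Lipschitz in $\delta$. Since $G_0$ is the exact meta-gradient, the first claim follows.

With $r=r(\theta)$, define
$$f_\delta(\theta)=Q(\theta-\alpha\nabla S(\theta))+\alpha\langle r,\nabla S(\theta)\rangle-\alpha\frac{S(\theta+\delta r)-S(\theta-\delta r)}{2\delta}.$$
The last quotient equals $\frac12\int_{-1}^1\langle\nabla S(\theta+u\delta r),r\rangle\,du$. So $f_\delta$ is Lipschitz in $\delta$, and $f_0$ is the node's meta-loss. Differentiation gives
$$\nabla f_\delta=G_\delta-\alpha J^\top b_\delta,\qquad b_\delta=\frac{\nabla S(\theta+\delta r)+\nabla S(\theta-\delta r)}2-\nabla S(\theta).$$

Taylor's theorem gives $\|b_\delta\|\le\frac12\zeta\beta^2\delta^2$, which is the second bound. With $H_\pm=\nabla^2S(\theta\pm\delta r)$,
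$$D_\theta b_\delta=\tfrac12(H_++H_-)-\nabla^2S(\theta)+\tfrac\delta2(H_+-H_-)J=O(\delta).$$
Thus, for $\delta\le\delta_0$, the field $J^\top b_\delta$ is $O(\delta)$-Lipschitz in $\theta$ and $O(1)$-Lipschitz in $\delta$. Hence $(f_\delta)$ is a surrogate family. ∎

## B Proof of Theorem 1

Take any surrogate family, and put
$$F_t=f_{\delta_t}+R,\quad d_t=\theta^{t+1}-\theta^t,\quad e_t=G^t-\nabla f_{\delta_t}(\theta^t),\quad\Delta_t=\delta_{t-1}-\delta_t.$$
Fix a large $t_0$, so that $\nu'=\nu+C\delta_{t_0}$ is as close to $\nu$ as needed. For $t>t_0$, (2) gives
$$\|\rho d_t+\nabla F_t(\theta^t)\|\le\nu'\|d_{t-1}\|+C\Delta_t+2\|e_t\|+\|e_{t-1}\|=:u_t.\tag{6}$$
By smoothness,
$$F_{t+1}(\theta^{t+1})-F_t(\theta^t)\le-\Big(\rho-\frac{\nu'+M}2\Big)\|d_t\|^2+u_t\|d_t\|+C\Delta_{t+1}.\tag{7}$$

Let $D_T$ and $E_T$ be the $\ell^2$ norms of $(d_t)$ and $(e_t)$ over $t_0<t\le T$. The $F_t$ are uniformly bounded below and $\sum_t\Delta_t\le\delta_0$. Summing (7) and applying Cauchy–Schwarz gives
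$$\Big(\rho-\frac{3\nu'+M}2\Big)D_T^2\le C+CD_T+3E_TD_T.\tag{8}$$
The first $t_0$ rounds contribute a constant of the stated kind, by (2), the bound $\|G^t\|\le(1+\alpha\mu)\beta$, and $\|\nabla F(\theta^0)\|^2\le2(\nu+M)(F(\theta^0)-\inf F)$.

**Part (i).** For the family of Lemma 1, $E_T^2\le C\sum_t\delta_t^4$. So $D_T$ is bounded by (8), and (6) gives $\sum_t\|\nabla F_t(\theta^t)\|^2\le C$. Both conclusions follow because $\|\nabla F-\nabla F_t\|\le C\delta_t$.

**Part (ii).** Use the constant family $f_\delta=f$, for which $e_t=O(\delta_t)$ and the $\Delta$ terms are absent. Put $3c=\rho-(3\nu+M)/2$ and $V_t=F(\theta^t)+(\nu/2+c)\|d_{t-1}\|^2$. Then (7) gives
$$V_{t+1}-V_t\le-c\big(\|d_t\|^2+\|d_{t-1}\|^2\big)+C\delta_{t-1}^2.\tag{9}$$

Suppose $\liminf V_t<v<\limsup V_t$. Then $V_t<v\le V_{t+1}$ for infinitely many $t$. Along these rounds, (9) and (6) give $d_t,d_{t-1}\to0$, $F(\theta^t)\to v$ and $\nabla F(\theta^t)\to0$. By boundedness, $v$ is a critical value of $F$.

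The critical values would therefore contain an interval. This contradicts Bates's theorem [17] that the critical values of a $C^{1,1}$ function $\mathbb R^2\to\mathbb R$ have measure zero. (For $n=1$, add a dummy variable.) Hence $V_t$ converges, and (9) and (6) give $\nabla F(\theta^t)\to0$. ∎

## C Proof of Theorem 3

For one node, set
$$\phi(\theta,r,\delta)=\theta-\tfrac\alpha2\big(\nabla S(\theta+\delta r)+\nabla S(\theta-\delta r)\big).$$
The map $r\mapsto\nabla Q(\phi(\theta,r,\delta))$ is $\alpha\mu^2\delta$-Lipschitz. For small $\delta$ it has a unique fixed point $r^*(\theta,\delta)$, of norm at most $\beta$. This fixed point is $C^1$ and $(\mu(1+\alpha\mu)+O(\delta))$-Lipschitz in $\theta$, and $O(1)$-Lipschitz in $\delta$.

With $\phi^*=\phi(\theta,r^*,\delta)$, define
$$f_\delta(\theta)=Q(\phi^*)+\langle r^*,\theta-\phi^*\rangle-\alpha\frac{S(\theta+\delta r^*)-S(\theta-\delta r^*)}{2\delta}.$$
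The partial derivatives of the right side in $\phi^*$ and $r^*$ vanish. Therefore
$$\nabla f_\delta(\theta)=r^*-\alpha X(\theta,r^*,\delta).$$
By (5) and the integral form of the difference quotient, averaging over nodes gives a surrogate family.

For large $t$, let $\xi_t=\|r^{t-1}-r^*(\theta^t,\delta_t)\|\le2\beta$. The node's contribution to $e_t$ has norm at most $\alpha\mu(1+\mu\delta_t)\xi_t$, and
$$\xi_{t+1}\le\alpha\mu^2\delta_t\,\xi_t+\big(\mu(1+\alpha\mu)+O(\delta_t)\big)\|d_t\|+C\Delta_{t+1}.$$
Since $\alpha\mu^2(1+\alpha\mu)<\nu$, taking $\ell^2$ norms gives $E_T\le C+\nu D_T$ for large $t_0$. Now (8) bounds $D_T$, and hence $E_T$. The rest is as in Theorem 1(i). ∎

## D Proof of Theorem 2

It suffices to take $n=3$, since further coordinates can be left at zero. Write $\theta=(x,y,z)$ and $e=(0,0,1)$. Fix a smooth non-decreasing $\sigma$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.

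We choose, in this order, a large integer $m$, a small $\eta>0$, a small $\kappa>0$ and a large integer $k_0$. Implied constants may depend on $\alpha,\lambda,\rho,m,\eta$, but not on $\kappa$, $k_0$ or the schedule. Put
$$\ell_k=m^{-3k},\qquad N=m^8,\qquad r_0=\eta m^{-3}/100,$$
so that $N^{-k}=\ell_k^{8/3}$ and $m^k=\ell_k^{-1/3}$.

We first design the trajectory and then fit the losses to it, using the following lemma.

**Lemma 2.** *Let $\gamma,g$ be smooth maps from an interval to $\mathbb R^3$, with $\frac12\le\|\gamma'\|\le2$, and let $p'=\langle g,\gamma'\rangle$. Suppose that, for some $a>0$ and some function $w$ with values in $(0,1]$,*
$$\|\gamma(s)-\gamma(s')\|\gtrsim\min\{|s-s'|,w(s)\},\qquad\|\gamma''\|\lesssim1/w,$$
$$|p|\lesssim aw^3,\qquad\|g^{(d)}\|\lesssim aw^{2-d}\quad(d=0,1,2).$$
*Then there is a function $P$ of $C^{2,1}$ norm $O(a)$ with $P(\gamma)=p$, $\nabla P(\gamma)=g$ and $\|\nabla^2P(\gamma)\|\lesssim\|g'\|$.*

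*Proof.* We use Whitney's extension theorem [18] in the following form. Suppose quadratic polynomials $T_u$, indexed by a subset of $\mathbb R^3$, satisfy
$$\|\nabla^dT_u(u)\|\le a,\qquad\|\nabla^d(T_u-T_{u'})(u')\|\le a\|u-u'\|^{3-d}\quad(d=0,1,2).$$
Then they are the Taylor polynomials of a function with $C^{2,1}$ norm $O(a)$.

At $\gamma(s)$, prescribe the value $p$, the gradient $g$ and the symmetric Hessian
$$\Sigma=\frac{g'\gamma'^\top+\gamma'g'^\top}{\|\gamma'\|^2}-\frac{\langle g',\gamma'\rangle\,\gamma'\gamma'^\top}{\|\gamma'\|^4}.$$
Then $\Sigma\gamma'=g'$, $\|\Sigma\|\lesssim\|g'\|$ and $\|\Sigma'\|\lesssim a$. Successive integration along the curve bounds the compatibility errors by $O(a|s-s'|^{3-d})$. This suffices when $\|\gamma(s)-\gamma(s')\|\gtrsim|s-s'|$. Otherwise the distance is $\gtrsim\max\{w(s),w(s')\}$, and the bounds on $p,g,\Sigma$ suffice. ∎

### Step 1: The form of the losses

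We will construct $A_0,A_1,A_2$ with $C^{2,1}$ norms $O(\kappa)$ on the ball of radius $200$. The losses are
$$Q_1=z,\qquad Q_2=z+z^2/200,\qquad Q_3=3A_0-3\lambda\|\theta\|^2-Q_1-Q_2,$$
$$S_1=-3A_1/\alpha,\qquad S_2=-3A_2/\alpha,\qquad S_3=0.$$
Each is multiplied by a fixed cutoff supported in that ball and equal to $1$ on the ball of radius $100$. For small $\kappa$, Assumptions 1 and 2 hold with a constant $B(\lambda)$.

The iterates will satisfy $\|\theta\|\le90$, $|z|\le20$ and $\nabla A_2(\theta)=0$, and the cutoff will not affect any evaluated gradient. With $q=1+z/100$, the averaged estimator $G$ at such a point satisfies
$$G+2\lambda\theta=\nabla A_0(\theta)+\frac{\nabla A_1(\theta+\delta e)-\nabla A_1(\theta-\delta e)}{2\delta}+\frac{\nabla A_2(\theta+\delta qe)-\nabla A_2(\theta-\delta qe)}{2\delta}.\tag{10}$$
In particular, all relevant probes are vertical.

### Step 2: The landscape

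Let $K=[-20,20]^3$. Since $m^8\ll m^9$, we can place $N$ disjoint translates $K_1,\dots,K_N$ of $\ell_1K$ in $(-1,1)^3$.

Choose a smooth embedded curve that agrees with the $x$-axis outside $[-1,1]^3$ and passes through $K_1,\dots,K_N$ in order. It meets each $K_j$ exactly in its central segment in the positive $x$-direction, and continues straight for a short distance on both sides. Its part in $K$ outside the interiors of the $K_j$ consists of $N+1$ arcs, numbered $0,\dots,N$.

Call these arcs the *string* of $K$. Call $[-2,2]^3$ its *core*, $[-4,4]\times[4,6]\times[-1,1]$ its *box*, and the $K_j$ its *children*.

Repeat this configuration inside each child by translation and scaling. A cube of level $k$ has local coordinates $(\hat x,\hat y,\hat z)=(\theta-\text{center})/\ell_k$. It also has a *height interval* of length $N^{-k}$: the interval of $K$ is $[0,1]$, and children divide their parent's interval equally and in order.

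Join $(20,0,0)$ to $(-20,0,0)$ by a smooth embedded *outer arc* in the plane $z=0$, outside $K$ and inside the ball of radius $80$. It follows the $x$-axis for $20\le|x|\le40$ and returns along the *return line* $y=-40$, $|x|\le40$.

The components of the union of all strings and the outer arc are called *terraces*. Two cubes with consecutive height intervals are joined by the terrace belonging to their common endpoint. The outer terrace leads from height $1$ back to height $0$. Fix a smooth, self-similar unit normal field on the terraces. Take it to be $(0,1,0)$ on the axis segments outside the cores, and constant on the return line.

By a partition of unity, there is a smooth $\Phi_1$ that equals

- $\sigma(x)$ outside a compact subset of the open core;
- $(j-1+\sigma(\hat x))/N$ near $K_j$, in the local coordinates of $K_j$;
- $j/N$ near arc $j$.

Modify $\Phi_1$ in the slab $3/2<z<2$ so that $\Phi_1-\sigma(x)$ has zero integral on every vertical line. Then $\Phi_1-\sigma(x)=\partial_z\psi$ for a smooth $\psi$ supported in the core. Define
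$$\Psi=z\sigma(x)+\sum_{k\ge0}\ \sum_{\text{cubes of level }k}\ell_k^{11/3}\psi(\hat x,\hat y,\hat z),\qquad\Phi=\partial_z\Psi.$$
The terms of level $k$ have disjoint supports and third derivatives $O(\ell_k^{2/3})$, so $\Psi\in C^3$. By induction on $k$, a cube with height interval $[h,h+N^{-k}]$ satisfies
$$\Phi=h+\ell_k^{8/3}\sigma(\hat x)\quad\text{on the cube outside its core.}\tag{11}$$

The string of a cube is at positive distance from its own box and from the boxes and cores of its children. By compactness and self-similarity, we can therefore fix $\eta$ so that the following holds.

**(T)** For every cube of level $k$, the $10\eta\ell_k$-neighborhood of its string lies in a tubular neighborhood of the terraces, with uniform constants after rescaling. It misses all boxes, and $\Phi$ is locally constant on it. The same holds for the outer arc with $k=0$, except that $\Phi=\sigma(x)$ there.

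### Step 3: The itinerary

*Epoch $k$* consists of the rounds with $\eta\ell_{k+1}<\delta_t\le\eta\ell_k$. If it has $n_k$ rounds, then $\sum_kn_k\ell_k^4=\infty$.

For $k\ge k_0$, discard the first $\lceil\ell_k^{-10/3}\rceil$ rounds of the epoch. Divide the rest into blocks of $\lceil10\kappa^{-1}\ell_k^{-4/3}\rceil$ consecutive rounds, discarding any remainder. A block is *good* if $\delta_t$ varies by at most $\kappa^2\ell_k^3$ on it.

By monotonicity, at most $\kappa^{-2}\ell_k^{-2}$ blocks are not good. So all but $O(\kappa^{-3}\ell_k^{-10/3})$ rounds of the epoch lie in good blocks. Since $\sum_k\ell_k^{2/3}<\infty$, infinitely many epochs contain good blocks.

We select cubes $V_1,V_2,\dots$ of non-decreasing levels $k_j\ge k_0$, each with a good block of epoch $k_j$. The height interval of $V_j$ begins where that of $V_{j-1}$ ends. If that endpoint is $1$, a new *climb* begins: $V_j$ starts at height $0$, and we require $k_j>k_{j-1}$. The cube $V_1$ also starts at height $0$. Thus $k_j$ determines $V_j$.

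Let $L_j=\ell_i$, where $i$ is the level of the smallest common ancestor of $V_{j-1}$ and $V_j$. At the start of a climb, let $L_j=1$. This number depends only on the connecting terrace. String lengths decrease geometrically with the level, so the path defined in Step 4 has length at most $C_1L_j$ between $\hat x=4$ in $V_{j-1}$ and $\hat x=-4$ in $V_j$, for a fixed $C_1$. Put
$$v_j=\kappa\ell_{k_j}^3/L_j\le\kappa\ell_{k_j}^2.$$

For $V_j$, choose the earliest good block of an allowed level that starts at least $C_1L_j/v_j$ rounds after the previous block ends (after round $0$ if $j=1$). For large $k_0$,
$$C_1L_j/v_j\le C_1\kappa^{-1}\ell_{k_j}^{-3}\le\ell_{k_j}^{-10/3}.\tag{12}$$
Hence the first good block of any later epoch qualifies, and the selection never stops.

**There are infinitely many climbs.** Suppose not, and let $J_k$ be the number of selected cubes of a large level $k$. Among the $J_k$ consecutive terraces that follow them, at most $1+J_kN^{i+1-k}$ have $L=\ell_i$. Therefore
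$$\sum L^2\le\sum_{i<k}\ell_i^2\,(1+J_kN^{i+1-k})\lesssim1+J_k\ell_k^2.$$
Each good block of epoch $k$ is either used or starts within $C_1L^2/(\kappa\ell_k^3)$ rounds after a used one ends. Consequently,
$$n_k\lesssim\kappa^{-3}\ell_k^{-10/3}+J_k\,\kappa^{-1}\ell_k^{-4/3}.$$
Multiplying by $\ell_k^4$ and summing gives $\sum_kJ_k\ell_k^{8/3}=\infty$. This is impossible, because a single climb gains height at most $1$.

### Step 4: The path

We define a smooth curve $Y(s)$, $s\ge0$, parametrized by arclength. Between $V_{j-1}$ and $V_j$, it follows the terrace, displaced by $\eta\ell_{k_j}$ along the normal field. It starts at $x=-30$ on the displaced axis segment of the outer arc.

Inside $V_j$, with $k=k_j$ and $\ell=\ell_k$, it is given for $|\hat x|\le12$ by
$$\hat y=5-r_0+r_0\cos\vartheta,\qquad\hat z=r_0\sin\vartheta,\qquad\vartheta=2\pi m^k\sigma(\hat x).$$
On $12\le|\hat x|\le14$, translates of $\sigma$ interpolate $\hat y$ between $5$ and the incoming or outgoing displacement. From there the curve runs straight to the faces of the cube.

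The part $|\hat x|\le5/4$ is the *coil*. *Leg $j$* runs from $\hat x=7$ in $V_{j-1}$ (or from the start) to $\hat x=7$ in $V_j$. On leg $j$ we write $\ell=\ell_{k_j}$, and set $w=\ell^{4/3}$ on the coil and $w=\ell$ elsewhere. We claim that
$$\|Y^{(d)}\|\lesssim w^{1-d}\quad(d=1,2,3),\qquad\|Y(s)-Y(s')\|\gtrsim\min\{|s-s'|,w(s)\}.\tag{13}$$

Off the coils, the derivative bounds follow by scaling. On a coil, the unit tangent is a function of $(r_0\vartheta',\vartheta)$ with bounded derivatives, and the $\hat x$-derivatives of both arguments are $O(m^k)$. Each arclength derivative therefore costs a factor $O(m^k/\ell)=O(1/w)$.

For separation within a coil, points whose $\hat x$-coordinates differ by at least $cm^{-k}$ are at distance at least $cw$. For closer points and small $c$, the monotone angle changes by at most $\pi$, so chord and arclength are comparable. Also, the part $|\hat x|\le12$ of a visit is at distance $\gtrsim\ell$ from all other passages through that cube, since these stay near its axis or core.

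Elsewhere, by (T), nearby parts of the path are uniformly Lipschitz graphs over the same terrace. Along one passage, chord and arclength are locally comparable. Two different passages over a terrace lead into cubes of different climbs. The later passage has a strictly higher level, and its end cubes are proper descendants of those of the earlier one. Wherever both lie over the same point, the earlier displacement is thus at least $m^3$ times the later one. Their separation is comparable to the larger displacement, which is at least $\eta w$ for either passage. This proves (13).

### Step 5: Speed and timing

Define a smooth speed $v(s)>0$ as follows.

- It equals $v_j$ from $\hat x=9$ in $V_{j-1}$ to $\hat x=-6$ in $V_j$.
- In $V_j$, it equals $\kappa\ell_{k_j}^2$ for $|\hat x|\le5$.
- In $V_j$, it equals a number $u_j\in(0,v_{j+1}]$ for $6\le\hat x\le8$.

Interpolate on the remaining intervals with rescaled copies of $\sigma$. Call $5\le\hat x\le9$ the *waiting stretch* of $V_j$. The initial waiting stretch is $-30\le x\le-28$, with speed $u_0\le v_1$ on its first half and a transition to $v_1$ on its second half.

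On the return line, add $\kappa b(x)$ to the speed. Here $b$ is a fixed bump with values in $[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. The speed varies only in the interior of straight pieces.

Let $\tau(s)=s+v(s)$, $s_0=0$ and $s_{t+1}=\tau(s_t)$. We choose the $u_{j-1}$ inductively so that $Y(s_t)$ is at $\hat x=-4$ in $V_j$ in the first round of the block of $V_j$. For $u_{j-1}=v_j$, that point has been reached by then, by Step 3. For small $u_{j-1}$, the sequence is still in the waiting stretch. The intermediate value theorem gives the required value.

The part $|\hat x|\le4$ has length at most $9\ell^{2/3}$, so it is traversed entirely within the block. By (12) and the discarded rounds,
$$\delta_t\le\eta\ell_{k_j}\quad\text{once $s_t$ has left the waiting stretch preceding $V_j$.}\tag{14}$$

Define
$$\gamma(s)=2Y(\tau s)-Y(s),\qquad\Gamma(s)=-\rho\big(Y(\tau^2s)-Y(\tau s)\big)+2\lambda\big(Y(\tau s)-Y(s)\big).$$
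Our goal is to arrange that
$$G^t+2\lambda\theta^t=\Gamma(s_t)\quad\text{when }\theta^t=\gamma(s_t).\tag{15}$$
Indeed, with $Y_t=Y(s_t)$, this says $\theta^t=2Y_{t+1}-Y_t$ and $G^t=-\rho(Y_{t+2}-Y_{t+1})-2\lambda Y_{t+1}$. These sequences satisfy (2) for $t\ge1$, and also for $t=0$ after choosing $G^{-1}$. So (15) forces the algorithm to follow $\gamma(s_t)$.

Near each point, either $v$ is constant or $Y$ is straight. Away from the bump $b$, (13) therefore gives
$$\|\gamma-Y\|\lesssim\kappa\ell^2,\quad\|\gamma'-Y'\|\lesssim\frac{\kappa\ell^2}w,\quad\|\gamma''\|\lesssim\frac1w,\quad\|\Gamma^{(d)}\|\lesssim\frac{\kappa\ell^2}{w^d}\quad(d\le2).\tag{16}$$
Without the bump, $\gamma-Y$ is $O(\kappa)$-Lipschitz and of size $O(\kappa w)$. So $\gamma$ inherits the separation in (13) for small $\kappa$. The bump only reparametrizes $\gamma$ along a straight segment, with derivative $1+O(\kappa)$. Thus $\gamma$ satisfies the geometric hypotheses of Lemma 2 everywhere.

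### Step 6: The energy balance

**The return line.** Define $Z$ by $Z(-1)=0$ and
$$Z'\big(x-2\kappa b(x)\big)=\kappa\big[\rho\,b(x-\kappa b(x))-2\lambda b(x)\big].$$
Then $Z'$ is supported in $(-1,1)$, and $Z$ and its derivatives are $O(\kappa)$. Let $H=Z(1)$. Let $U$ be $Z(x)-H\sigma(x)$ times a cutoff in $(y,z)$ that equals $1$ within distance $1$ of the return line and vanishes beyond distance $2$.

Near this line, $H\Phi+U=Z(x)$. There, $\Gamma-\nabla(H\Phi+U)(\gamma)$ is a smooth function of $(x,v_j)$ that vanishes at $v_j=0$, by the definition of $Z$. Hence it and its first two derivatives in $s$ are $O(v_j)$.

**The coils.** In $V_j$, fix a cutoff $\omega$ in local coordinates. It equals $1$ where $|\hat x|\le2$ and $\|(\hat y-5,\hat z)\|\le3r_0$, and is supported where $|\hat x|<3$ and $\|(\hat y-5,\hat z)\|<4r_0$. For a number $a_j$ to be chosen, put
$$W_j=\ell^2\,\omega\cdot(\hat y-5)\,\hat z,\qquad E_j=-a_j\ell\,(\partial_zW_j)\,e.$$
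The field $E_j$ is the non-conservative force. On leg $j$, define the remaining force and its work by
$$g=\Gamma-\nabla(H\Phi+U)(\gamma)-E_j(\gamma),\qquad p(s)=\int_0^s\langle g,\gamma'\rangle.$$

Outside the coil, the integral of $\|g\|$ over the leg is $O(v_jL_j+(\kappa+|a_j|)\ell^3)=O((\kappa+|a_j|)\ell^3)$.

Measured from the start of the coil, the arclength is $\ell r_0\vartheta+O(\ell)$, and $\int(\hat y-5)\,d\hat z=r_0^2\vartheta/2+O(1)$. Also $\langle\Gamma,\gamma'\rangle=-(\rho-2\lambda)\kappa\ell^2+O(\kappa^2\ell^{8/3})$, and the coil has length $O(\ell^{2/3})$. Using (11) and (16), we obtain
$$\begin{aligned}
\int\langle\Gamma,\gamma'\rangle&=-2\pi r_0(\rho-2\lambda)\kappa\,\ell^{8/3}\sigma(\hat x)+O(\kappa\ell^3),\\
\int\langle H\nabla\Phi(\gamma),\gamma'\rangle&=H\ell^{8/3}\sigma(\hat x)+O(\kappa\ell^3),\\
\int\langle E_j(\gamma),\gamma'\rangle&=-\pi r_0^2a_j\,\ell^{8/3}\sigma(\hat x)+O(|a_j|\ell^3).
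\end{aligned}$$
The increment of $p$ from the start of the leg is therefore
$$\big[\pi r_0^2a_j-2\pi r_0(\rho-2\lambda)\kappa-H\big]\ell^{8/3}\sigma(\hat x)+O\big((\kappa+|a_j|)\ell^3\big),\tag{17}$$
where $\sigma(\hat x)$ is read as $0$ before the coil and $1$ after it.

The increment over the whole leg is affine in $a_j$, with slope $\pi r_0^2\ell^{8/3}(1+O(\ell^{1/3}))$. Choose $a_j$ to make it zero. Then $a_j=O(\kappa)$, and the bracket in (17) is $O(\kappa\ell^{1/3})$. Thus $p$ vanishes at the ends of every leg, and
$$|p|\lesssim\kappa\ell^3\quad\text{throughout leg }j.\tag{18}$$

From (11), (16) and the estimate on the return line, we also have
$$\begin{aligned}
&\|g^{(d)}\|\lesssim\kappa\ell^{2-d}\quad(d\le2)&&\text{off the coil},\\
&\|g\|\lesssim\kappa\ell^{5/3},\quad\|g'\|\lesssim\kappa\ell^{2/3},\quad\|g''\|\lesssim\kappa\ell^{-2/3}&&\text{on the coil}.
\end{aligned}\tag{19}$$

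### Step 7: Realizing the forces

Let $\chi(s)$ be a fixed cutoff of $\hat x$ on each visit, equal to $1$ for $|\hat x|\le3/2$ and to $0$ for $|\hat x|\ge7/4$. Set $\chi=0$ between visits. Put
$$p_1=\chi p,\qquad g_1=\chi g+\chi'p\,\gamma'/\|\gamma'\|^2,$$
so that $p_1'=\langle g_1,\gamma'\rangle$. Where $\chi'\ne0$, the curve is straight and has unit speed.

**The query loss.** The pair $(p-p_1,g-g_1)$ vanishes on the coils. By (18) and (19), Lemma 2 applies to it on the whole path with $a=\kappa$. Let $A_0$ be the resulting function plus $U$. Then
$$\nabla A_0(\gamma)=g-g_1+\nabla U(\gamma).\tag{20}$$

**The support losses.** On the part $|\hat x|\le4$ of visit $j$, apply Lemma 2 to $(p_1,g_1)$ with $w\equiv\ell^{4/3}$ and $a=\kappa/\ell$. The hypotheses again follow from (18) and (19).

The resulting function has a zero 2-jet at the end of this arc. By Taylor's theorem, its derivatives of order $d\le3$ are $O(\kappa\ell^{2-d})$ on the box, where $d=3$ denotes the Lipschitz constant of the Hessian. Multiply it by $\omega$ and call the product $P_j$. The bounds persist, and $\nabla P_j(\gamma)=g_1$ on this visit.

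Let $\delta$ be the radius in the first round of the block of $V_j$, so that $100r_0\ell<\delta\le\eta\ell$. Consider the affine maps
$$T_1\theta=\theta+\delta e,\qquad T_2\theta=\theta+\delta(1+z/100)e.$$
With $c_j=a_j\ell(100+\delta)/\delta=O(\kappa)$, define
$$A_{1,j}=2\delta\,(P_j-c_jW_j)\circ T_1^{-1},\qquad A_{2,j}=2\delta c_j\,W_j\circ T_2^{-1}.$$
Their derivatives of order $d\le3$ are $O(\kappa\ell^{3-d})$. They are supported in the part of the box where $|\hat x|<3$ and $\hat z>40r_0$. In particular, they vanish near the iterates of this visit and near their lower probes.

Since $DT_2=\operatorname{diag}(1,1,1+\delta/100)$,
$$\frac{\nabla A_{1,j}(T_1\theta)+\nabla A_{2,j}(T_2\theta)}{2\delta}=\nabla P_j-\frac{c_j\delta}{100+\delta}(\partial_zW_j)e=\nabla P_j+E_j.\tag{21}$$
This is how two fixed support losses produce a non-conservative force.

**Variation of the radius.** All iterates of this visit with $|\hat x|\le7/2$ occur within the good block. Replacing $\delta$ by the actual radius $\delta_t$ in the probes and denominator of (21) causes an error of norm
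$$O(\kappa|\delta_t-\delta|)=O(\kappa^3\ell^3),$$
and no error when $|\hat x|\ge3$.

The corresponding probes $\gamma(s_t)+\delta_te$ are at mutual distance $\gtrsim\kappa\ell^2$, by the separation of $\gamma$ and $|\delta_t-\delta|\le\kappa^2\ell^3$. At each probe with a nonzero error, add to $A_{1,j}$ a linear function times a bump of radius $c\kappa\ell^2$, chosen to cancel the error exactly. For small $c$, each bump is disjoint from the others and misses all other probes of node 1. The required gradient is $O(\kappa^3\ell^4)$, so the third derivatives are
$$O\big(\kappa^3\ell^4/(\kappa\ell^2)^2\big)=O(\kappa).$$

Finally, put
$$A_1=H\Psi+\sum_jA_{1,j},\qquad A_2=\sum_jA_{2,j}.$$
The summands are supported in disjoint boxes. Their Hessians are $O(\kappa)$-Lipschitz, and their $C^2$ norms tend to zero. Thus $A_0,A_1,A_2$ have the norms promised in Step 1.

### Step 8: Verification

In the initial waiting stretch, $A_1$, $A_2$ and $\Phi$ vanish near the whole vertical line through the iterate, so the size of $\delta_t$ does not matter.

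Afterward, (14), (T) and (11) show that the probes meet no box except that of the cube being visited. They also show that $\Phi$ depends only on $x$ near the probe segment. Since $\partial_z\Psi=\Phi$, the central difference of $\nabla\Psi$ is exactly $\nabla\Phi(\theta^t)$.

Substituting (20) and the corrected (21) into (10), at $\theta^t=\gamma(s_t)$, gives
$$G^t+2\lambda\theta^t=(g-g_1+\nabla U)+H\nabla\Phi+(g_1+E_j)=\Gamma(s_t).$$
This is (15), so the algorithm follows the bounded sequence $\gamma(s_t)$.

By Step 3, this sequence crosses the return line infinitely often. The speed there is at most $2\kappa$, so each crossing contains a round in which both $Y(s_t)$ and $Y(s_{t+1})$ have $|x|\le1/2$. In that round, $\|\Gamma(s_t)\|\ge(\rho-2\lambda)\kappa$. Lemma 1 gives $\nabla F(\theta^t)=\Gamma(s_t)+O(\delta_t)$. A subsequence of these iterates therefore converges to a point $\theta^*$ with
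$$\|\nabla F(\theta^*)\|\ge(\rho-2\lambda)\kappa>0.\qquad∎$$

**Remark.** Theorem 2 remains true if $X_i$ in (1) is replaced by any fixed finite formula $\delta^{-1}\sum_lc_l\nabla S_i(\theta+h_l\delta r)$ with distinct $h_l$, $\sum_lc_l=0$ and $\sum_lc_lh_l=1$. Such a formula has bias $O(\delta)$. It is exact on $\Psi$, because $\nabla\Psi$ is affine along each probe segment. In Step 7, use any one probe with $c_lh_l\ne0$, replacing the shift $\delta$ by $h_l\delta$ and the factor $2\delta$ by $\delta/c_l$. Rescale the epochs by $\max_l|h_l|$, and shrink $r_0$ so that the iterate and the remaining probes miss the supports. The rest of the proof is unchanged.
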